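# The thermodynamic price of non normal amplification in linear Langevin networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable linear Langevin systems with non degenerate noise are studied at a fixed damping rate $a$, in arbitrary dimension. Let $\sigma_{\rm nn}$ be the part of the entropy production rate that is not fixed by the eigenvalues, and let $s=\sigma_{\rm nn}/a$. We prove that the variance gained through non normality, in units of the noise, is at most $(8/27\pi^2+o(1))\,s^3/a$ as $s\to\infty$, whatever the size and architecture of the network. The constant is optimal. This cube law reflects a variational principle, which identifies all real response functions attainable in the scaling limit $s\to\infty$: a response $f$ of duration $T$ costs $2\int \dot f^2+a^2T/2$. Asymptotically optimal bounds follow for the transient growth, the spectral peak and the memory time. The largest stationary entropy and the largest normalized spectral peak are determined exactly for every $s$.

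## I. Introduction

Demographic noise can sustain almost regular oscillations, the quasi-cycles, around a stable fixed point [1]. Their amplitude can be raised by weakening the damping, or by making the Jacobian non normal [2]. The second route increases the variance without moving any eigenvalue [3]. It has been invoked for cortical circuits [4], stochastic Turing patterns [5] and directed chains, where the gain grows exponentially with the length [6].

Nicoletti, Zagli, Fanelli, Livi, Carletti and Innocenti [7] separated the two routes by freezing the spectral abscissa of a triangular excitatory-inhibitory loop. They found that the variance, the spectral peak, the stationary entropy and the duration of the transient grow together with the reactivity. They proposed that non normality should enter the thermodynamic description of such systems.

The link with dissipation has since been confirmed in random and low dimensional models [8,9]. The closest general result is due to Nagayama, Kolchinsky and Ito [10]. They split the entropy production of any Ornstein-Uhlenbeck process into a part fixed by the eigenvalues and a remainder $\sigma_{\rm nn}\ge0$, which vanishes exactly for normal dynamics. They also bounded $\sigma_{\rm nn}$ from below in terms of the speed-up of relaxation, but that bound stays finite when the speed-up diverges at fixed damping.

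Non normal amplification is thus known to cost something. Here we determine how much it costs. The question is delicate because a large network can mimic a slow mode while keeping all its eigenvalues strongly damped [11], and a truly slow mode fluctuates widely at no cost. It is not even evident that a bound independent of the size exists.

Let $a$ be the damping rate and $s=\sigma_{\rm nn}/a$. Over all stable linear Langevin systems with isotropic noise, we obtain the following optimal growth laws as $s\to\infty$.

| Quantity | Largest value, to leading order |
|---|---|
| excess stationary entropy | $s/2$ |
| duration of correlations | $2s/a$ |
| transient growth | $s/4$ |
| excess variance | $8s^3/(27\pi^2a)$ |
| peak of the power spectrum | $9s^4/(256a^2)$ |

These laws have a common origin. The dissipation splits into a charge $a^2/2$ for each unit of time during which a signal is retained, and the Dirichlet energy of the response. Acyclic networks attain this price asymptotically.

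Section II introduces the model and encodes its non normality in a family of correlation matrices. Section III treats the entropy and the power spectrum. Section IV proves the cube law and its counterpart at fixed size. Section V bounds the duration of the transient. Section VI establishes the variational principle and completes the proofs of optimality.

## II. Stochastic model

Under the linear noise approximation, fluctuations around a stable fixed point obey

$$d\zeta=J\zeta\,dt+dW,\qquad \zeta\in\mathbb R^n,\quad n\ge2. \tag{1}$$

Here $W$ is a standard Wiener process. The real matrix $J$ has eigenvalues $\lambda_i=-a_i+i\omega_i$, and the damping rate $a=\min_ia_i>0$ is minus the spectral abscissa. Any positive definite diffusion matrix $B$ is reduced to this case by $\zeta\mapsto B^{-1/2}\zeta$, so amplitudes are measured in units of the noise.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\operatorname{Re}X=(X+X^\dagger)/2$, and $X_+$ for the positive part of a Hermitian matrix.

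The stationary covariance $C=\int_0^\infty e^{Jt}e^{J^\dagger t}dt$ solves $JC+CJ^\dagger=-I$. The power spectrum matrix and the entropy production rate are [7]

$$\mathcal P(\omega)=(i\omega-J)^{-1}\big[(i\omega-J)^{-1}\big]^\dagger,\qquad \sigma=2\operatorname{Tr}(JCJ^\dagger)+\operatorname{Tr}J .$$

The largest correlation coefficient between two linear observables at lag $t$ is

$$M(t)=\|C^{-1/2}e^{Jt}C^{1/2}\| .$$

We subtract from the variance, the entropy and the entropy production their values for a normal matrix with the same eigenvalues:

$$\Delta\mathcal V=\operatorname{Tr}C-\sum_i\frac1{2a_i},\qquad \Delta S=\frac12\ln\Big(\det C\prod_i2a_i\Big),$$

$$\sigma_{\rm nn}=\sigma-\sum_i\frac{\omega_i^2}{a_i}=2\operatorname{Tr}(JCJ^\dagger)-\sum_i\frac{|\lambda_i|^2}{a_i}.$$

The last quantity is the non normal entropy production of [10]. Put $s=\sigma_{\rm nn}/a$ and

$$\varphi(r)=r-1-\ln r,\qquad \psi(r)=r+\frac1r-2=\varphi(r)+\varphi(1/r).$$

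Let $\rho(s)\ge1$ solve $\psi(\rho)=s$, that is,

$$\rho(s)=1+\frac s2+\sqrt{s+\frac{s^2}4}\le 2+s .$$

Rescaling $J$ leaves $s$, $\Delta S$ and $a\Delta\mathcal V$ unchanged. **In the proofs of upper bounds we therefore set $a=1$.** Error terms in upper bounds depend on $s$ only, and not on $n$ or $J$.

Choose an orthonormal basis of $\mathbb C^n$ in which $J$ is triangular, and write

$$e^{Jt}=\operatorname{diag}(e^{\lambda_it})+E(t).$$

The matrix $E(t)$ has zero diagonal, and $E(0)=0$. The two summands are orthogonal in the Frobenius product, and so are their derivatives. Hence

$$\Delta\mathcal V=\int_0^\infty\|E\|_F^2\,dt,\qquad \sigma_{\rm nn}=2\int_0^\infty\|\dot E\|_F^2\,dt. \tag{2}$$

The first identity underlies the result of [3]. The second is a form of the Harada-Sasa relation [12]. The triangle inequality also gives

$$\|C\|^{1/2}\le(2a)^{-1/2}+\Delta\mathcal V^{1/2}. \tag{3}$$

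A second representation uses the whitened drift $A=-C^{-1/2}JC^{1/2}$, as in [10]. It satisfies $D:=\operatorname{Re}A=(2C)^{-1}$, so that $M(t)=\|e^{-At}\|\le1$. In an orthonormal basis where $A$ is upper triangular, define

$$Y_\omega=(A+i\omega)^{-1},\qquad P_\omega=\operatorname{Re}Y_\omega=Y_\omega DY_\omega^\dagger>0 .$$

The diagonal entries of $P_\omega$ depend only on the eigenvalues:

$$p_i(\omega)=\frac{a_i}{|i\omega-\lambda_i|^2}\le\frac1a .$$

Set $Q_\omega=\operatorname{diag}(p_i(\omega))$ and $R_\omega=Q_\omega^{-1/2}P_\omega Q_\omega^{-1/2}$. This is a positive definite matrix with unit diagonal.

**Lemma 1.** *For every real $\omega$,*

$$\mathcal P(\omega)=2C^{1/2}P_\omega C^{1/2},\qquad \operatorname{Tr}\varphi(R_\omega)=2\Delta S .$$

*Moreover, $\operatorname{Tr}\psi(R_0)\le s$.*

*Proof.* The first identity follows from $(i\omega-J)^{-1}=C^{1/2}Y_\omega C^{-1/2}$. Next,

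$$\det R_\omega=\frac{\det D}{\prod_i|i\omega-\lambda_i|^2p_i(\omega)}=\frac{\det D}{\prod_ia_i}=e^{-2\Delta S}.$$

Since $\operatorname{Tr}R_\omega=n$, this gives the second identity. Finally, $\operatorname{Tr}P_0^{-1}=\operatorname{Tr}(A^\dagger D^{-1}A)=2\operatorname{Tr}(JCJ^\dagger)$. Therefore

$$\sigma_{\rm nn}=\sum_i\frac{(R_0^{-1})_{ii}-1}{p_i(0)}=\sum_i\frac{\psi(R_0)_{ii}}{p_i(0)}\ge a\operatorname{Tr}\psi(R_0),$$

because $\psi(R_0)\ge0$. ∎

The representation can be reversed. This will supply the extremal networks.

**Lemma 2.** *Let $P$ be a real positive definite matrix with diagonal entries $p_i$. Let $Y$ be the real lower triangular matrix with $\operatorname{Re}Y=P$, and set*

$$J=-P^{-1/2}Y^{-1}P^{1/2}.$$

*Then $J$ has eigenvalues $-1/p_i$, and*

$$\sigma=\sigma_{\rm nn}=\operatorname{Tr}\psi(P)-\sum_i\psi(p_i),\qquad 2\Delta S=\operatorname{Tr}\varphi(P)-\sum_i\varphi(p_i),$$

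$$2\operatorname{Tr}C=\operatorname{Tr}(Y^\dagger P^{-1}Y),\qquad \max_{c\ne0}\frac{c^\dagger\mathcal P(0)c}{c^\dagger Cc}=2\|P\|,\qquad M(t)=\|e^{-tY^{-1}}\| .$$

*Proof.* Put $L=P^{-1/2}Y$. Then $JL=-P^{-1/2}$, and

$$JLL^\dagger+LL^\dagger J^\dagger=-P^{-1/2}(Y^\dagger+Y)P^{-1/2}=-2I .$$

Thus $2C=LL^\dagger$. It follows that $2JCJ^\dagger=P^{-1}$, $\mathcal P(0)=LPL^\dagger$ and $L^{-1}JL=-Y^{-1}$. The formulas follow on using $\operatorname{Tr}P=\sum_ip_i$ and $\det Y=\prod_ip_i$. ∎

These matrices have real spectrum, so a rotation of the coordinates makes them triangular. They therefore describe acyclic networks. Since they have $\sigma=\sigma_{\rm nn}$, the optimality statements below also hold for the total entropy production.

## III. Stationary entropy and power spectrum

The coherence of a quasi-cycle can be measured by the height of its spectral peak divided by its variance. This ratio is an inverse linewidth. Lemma 1 ties it to the entropy, and the entropy to the dissipation.

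**Theorem 1.** *For every system (1), with $\rho=\rho(s)$,*

$$\Delta S\le\tfrac12(\rho-1-\ln\rho)\le\frac s2. \tag{4}$$

*For every frequency $\omega$ and every nonzero $c\in\mathbb C^n$,*

$$\frac{c^\dagger\mathcal P(\omega)c}{c^\dagger Cc}\le\rho\,\max_i\frac{2a_i}{|i\omega-\lambda_i|^2}\le\frac{2\rho}a. \tag{5}$$

*For each $s_0>0$ there is a sequence of networks with $s\to s_0$ along which the first inequality in (4), and both inequalities in (5) at $\omega=0$ for suitable $c$, become equalities in the limit.*

*Proof.* We have $\varphi(e^t)=t^2\int_0^1(1-u)e^{tu}du$. Hence $\varphi(r)/\varphi(1/r)$ is increasing, and so is $\varphi(r)/\psi(r)$.

By Lemma 1, every eigenvalue of $R_0$ is at most $\rho$. For $s>0$ this gives

$$2\Delta S=\operatorname{Tr}\varphi(R_0)\le\frac{\varphi(\rho)}{\psi(\rho)}\operatorname{Tr}\psi(R_0)\le\varphi(\rho)\le s .$$

For $s=0$ we have $R_0=I$ and $\Delta S=0$.

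At any frequency, $\varphi(\|R_\omega\|)\le2\Delta S\le\varphi(\rho)$, so $\|R_\omega\|\le\rho$. The ratio in (5) is at most $2\|P_\omega\|\le2\|Q_\omega\|\,\|R_\omega\|$. This proves (5).

For optimality, apply Lemma 2 to $P=I+(\rho(s_0)-1)uu^\dagger$, with $u=n^{-1/2}(1,\dots,1)^\dagger$. Then $p_i=1+O(1/n)$. As $n\to\infty$ we get $a\to1$, $s\to s_0$ and $2\Delta S\to\varphi(\rho(s_0))$, while $\|P\|=\rho(s_0)$. ∎

Thus non normality can raise a normalized spectral line above the highest Lorentzian of the eigenmodes by a factor of at most $\rho\le2+s$.

## IV. Amplitude of the fluctuations

We now turn to the variance.

**Theorem 2 (cube law).** *For every system (1),*

$$a\,\Delta\mathcal V\le\frac s2\,\rho(s/2)^2\le\frac s2\Big(2+\frac s2\Big)^2. \tag{6}$$

*As $s\to\infty$,*

$$a\,\Delta\mathcal V\le\frac{8}{27\pi^2}\,s^3+O(s^{5/2}). \tag{7}$$

*The first bound in (6) is optimal to leading order as $s\to0$. The constant in (7) is optimal.*

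*Proof.* We work at $\omega=0$ and drop the index. Write the diagonal entries of $Y$ as $y_i=p_i(1+i\eta_i)$ with $\eta_i$ real. Then

$$p_i(1+\eta_i^2)=|y_i|^2/p_i=1/a_i\le1 .$$

Let $z_i=Ye_i-(y_i/p_i)Pe_i$. Expanding the square and using $D^{-1}=Y^\dagger P^{-1}Y$ gives

$$z_i^\dagger P^{-1}z_i=(D^{-1})_{ii}-1/a_i .$$

Because $Y$ is upper triangular with Hermitian part $P$, the $j$th entry of $z_i$ is $(\operatorname{sgn}(i-j)-i\eta_i)P_{ji}$ for $j\ne i$. The $i$th entry is zero. Define $\mathcal T(X)_{ji}=\operatorname{sgn}(i-j)X_{ji}$ and $K=\mathcal T(R)$. Summing over $i$, we obtain

$$2\Delta\mathcal V=\sum_ip_i\,\big\|R^{-1/2}\big(K-i\eta_i(R-I)\big)e_i\big\|^2. \tag{8}$$

Let $r_k$ be the eigenvalues of $R$. Since $|\pm1-i\eta_i|^2=1+\eta_i^2$, identity (8) yields

$$2\Delta\mathcal V\le\frac{\|R-I\|_F^2}{r_{\min}}=\frac1{r_{\min}}\sum_kr_k\psi(r_k)\le\frac{r_{\max}}{r_{\min}}\,s .$$

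The function $t\mapsto\psi(e^t)$ is even and convex, and $\psi(r_{\max})+\psi(r_{\min})\le s$. Hence $\psi\big(\sqrt{r_{\max}/r_{\min}}\big)\le s/2$, which proves (6). By (2), a triangular $2\times2$ matrix with equal real eigenvalues has $a\Delta\mathcal V=s/2$. This proves optimality as $s\to0$.

For (7), apply $\|x-i\eta y\|^2\le(1+\eta^2)(\|x\|^2+\|y\|^2)$ to (8):

$$2\Delta\mathcal V\le\operatorname{Tr}(K^\dagger R^{-1}K)+s .$$

Set $m_+=\operatorname{Tr}(R-2)_+$ and $m_-=\operatorname{Tr}(R^{-1}-2)_+$. Since $(r-2)_++(r^{-1}-2)_+\le\psi(r)$, we have $m_++m_-\le s$. Also $R^{-1}\le2+(R^{-1}-2)_+$ and $\|K\|_F^2=\|R-I\|_F^2\le\rho(s)s$. Therefore

$$2\Delta\mathcal V\le m_-\|K\|^2+2\rho(s)s+s. \tag{9}$$

To bound $\|K\|$ we use a classical estimate on triangular truncation [13]: for a unit vector $u$,

$$\|\mathcal T(uu^\dagger)\|\le2/\pi .$$

To see it, divide $[0,1]$ into consecutive intervals of lengths $|u_i|^2$. Up to phases, $\mathcal T(uu^\dagger)$ is the compression to step functions of the integral operator with kernel $\operatorname{sgn}(y-x)$. That operator is skew-adjoint, with eigenvalues $2i/(\pi(2k+1))$, $k\in\mathbb Z$.

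Now write $R=I+(R-2)_++X$. Then $\|X\|_F^2=\sum_k(\min(r_k,2)-1)^2\le2s$. Decomposing $(R-2)_+$ into rank one terms gives

$$\|K\|\le\frac2\pi m_++\sqrt{2s}.$$

Insert this in (9) and use $m_+^2m_-\le4s^3/27$. This proves (7). Its optimality is proved in Corollary 1 below. ∎

At fixed size the growth is eventually linear, and the slope can also be found exactly.

**Theorem 3.** *In dimension $n$,*

$$a\,\Delta\mathcal V\le\frac s2\cot^2\frac{\pi}{2n}.$$

*The constant is optimal for every $n\ge2$.*

*Proof.* Let $\chi$ be the characteristic polynomial of $J$, and let

$$\vartheta(\omega)=\arg\chi(i\omega)=\sum_i\arctan\frac{\omega-\omega_i}{a_i}.$$

If $\vartheta_0\not\equiv n\pi/2\pmod\pi$, the equation $\vartheta\equiv\vartheta_0\pmod\pi$ has $n$ real solutions $x_j$. The quadrature formula of de Branges [14, Theorem 22] states that, for every polynomial $g$ of degree at most $n-1$,

$$\int_{\mathbb R}\Big|\frac{g(\omega)}{\chi(i\omega)}\Big|^2d\omega=\sum_j\frac\pi{\vartheta'(x_j)}\Big|\frac{g(x_j)}{\chi(ix_j)}\Big|^2 .$$

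Take $0<\kappa<\tan(\pi/2n)$. Then $\vartheta(\kappa)-\vartheta(-\kappa)\le2n\arctan\kappa<\pi$. We can thus choose $\vartheta_0$ so that $|x_j|>\kappa$ for all $j$.

The Fourier transform of a nonzero entry of $E$ is an off-diagonal entry of the resolvent. It has the form $g(\omega)/\chi(i\omega)$ with $\deg g\le n-2$. Apply the quadrature formula to $g$ and to $\omega g$. Since $E(0)=0$, Plancherel's theorem and (2) give $\sigma_{\rm nn}\ge2\kappa^2\Delta\mathcal V$. Now let $\kappa\uparrow\tan(\pi/2n)$.

For optimality, let $\mathbf 1=(1,\dots,1)^\dagger$, and let $v$ be the unit vector with $v_j\propto\cos(\pi(j-\frac12)/n)$. It is orthogonal to $\mathbf 1$. Apply Lemma 2 to

$$P=\mathbf 1\mathbf 1^\dagger+\delta(I-vv^\dagger)+\delta^2vv^\dagger,\qquad\delta\to0 .$$

Then $a\to1$, $\delta^2\sigma_{\rm nn}\to1$, and $2\delta^2\Delta\mathcal V\to\|\mathcal T(\mathbf 1\mathbf 1^\dagger)v\|^2$. The last norm equals $\cot(\pi/2n)$, because

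$$\sum_j\operatorname{sgn}(k-j)\cos\frac{\pi(j-\frac12)}n=\cot\frac\pi{2n}\,\sin\frac{\pi(k-\frac12)}n .\qquad∎$$

Cubic growth therefore requires a number of species at least proportional to $s$. It also requires slow responses. Indeed, by (2), the excess variance carried by frequencies $|\omega|\ge\omega_0$ is at most $\sigma_{\rm nn}/(2\omega_0^2)$.

The triangular loop of [7] has $n=6$, so its variance is at most linear in the dissipation along any line of constant damping, however large the reactivity becomes.

## V. Deterministic limit: duration of the transient

The function $M(t)$ is also the norm of the deterministic propagator in the metric defined by $C$. It eventually decays at rate $a$, but a non normal network can postpone this decay. The next result shows that the delay is controlled by the stationary entropy. It links in general two quantities that were seen to increase together in [7].

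**Theorem 4.** *For every system (1), every $t\ge0$ and every $0<\varepsilon\le\frac12$,*

$$M(t)\le12\exp\Big[-\varepsilon^2\Big(at-\frac{4\Delta S}{(1-\varepsilon)^2}\Big)\Big]. \tag{10}$$

To leading order, for large $\Delta S$, correlations thus vanish beyond the time $4\Delta S/a\le2\sigma_{\rm nn}/a^2$.

*Proof.* Set $\theta=1/\varepsilon$, $x=\varepsilon^2$ and $m=2\Delta S/(1-\varepsilon)$. We first bound $(A+i\omega-x)^{-1}$ uniformly in $\omega$, by means of a characteristic function in the sense of Livšic [15].

Fix $\omega$. Write $Y=Y_\omega$ and $\Pi=(P_\omega-\theta)_+$. Since $\|Q_\omega\|\le1$, the ordered eigenvalues of $P_\omega$ do not exceed those of $R_\omega$. By convexity, $\varphi(r)\ge(1-1/\theta)(r-\theta)_+$. Lemma 1 therefore gives

$$\operatorname{Tr}\Pi\le m .$$

For $\operatorname{Re}y>\theta$ we have $\operatorname{Re}(y-Y+2\Pi)\ge(\operatorname{Re}y-\theta)+\Pi$. Hence $G=(y-Y+2\Pi)^{-1}$ exists, and for every vector $g$,

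$$(\operatorname{Re}y-\theta)\|Gg\|^2+\|\Pi^{1/2}Gg\|^2\le\operatorname{Re}\,g^\dagger Gg. \tag{11}$$

The same holds for $G^\dagger$. It follows that

$$\|G\|\le\frac1{\operatorname{Re}y-\theta},\qquad\|\Pi^{1/2}G\|^2,\ \|G\Pi^{1/2}\|^2\le\frac1{4(\operatorname{Re}y-\theta)} .$$

Taking $g=\Pi^{1/2}h$ in (11) shows that

$$\Theta(y)=I-2\Pi^{1/2}G\Pi^{1/2}$$

is a contraction. Its determinant is $\det(y-Y)/\det(y-Y+2\Pi)$. This has no zeros in the half-plane, because the eigenvalues of $Y$ have real parts $p_i(\omega)\le1$.

Thus $-\ln|\det\Theta(y)|$ is a nonnegative harmonic function on $\operatorname{Re}y>\theta$. By the Poisson representation, its product with $y-\theta$ is nondecreasing for real $y>\theta$. This product tends to $2\operatorname{Tr}\Pi$ as $y\to\infty$. At $y=1/x$ we obtain

$$\|\Theta^{-1}\|\le|\det\Theta|^{-1}\le H:=\exp\frac{2mx}{1-\varepsilon}.$$

We now use the identities

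$$(y-Y)^{-1}=G+2G\Pi^{1/2}\Theta^{-1}\Pi^{1/2}G,\qquad(A+i\omega-x)^{-1}=y^2(y-Y)^{-1}-y .$$

They give

$$\sup_\omega\|(A+i\omega-x)^{-1}\|\le\Gamma:=\frac{5H}{2x(1-\varepsilon)}. \tag{12}$$

We pass to the time domain by the argument of Helffer and Sjöstrand [16]. The function $U(\tau)=e^{(x-A)\tau}$, $\tau\ge0$, decays exponentially because $x<1$. By (12), convolution with $U$ has norm at most $\Gamma$ on $L^2$.

For $t>0$, let $\beta$ be the probability density on $[0,t/2]$ proportional to $e^{-2x\tau}$. For unit vectors $b,c$, put

$$g(\tau)=\beta(\tau)U(\tau)b,\qquad h(\tau)=\beta(t-\tau)U(t-\tau)^\dagger c .$$

Then $(U*g)(\tau)=U(\tau)b$ for $\tau\ge t/2$, so $\langle h,U*g\rangle=c^\dagger U(t)b$. Since $\|U(\tau)\|\le e^{x\tau}$, both $\|g\|_2^2$ and $\|h\|_2^2$ are at most $2x/(1-e^{-xt})$. Hence $(e^{xt}-1)M(t)\le2x\Gamma$. Adding $M(t)\le1$ gives

$$e^{xt}M(t)\le\frac{6H}{1-\varepsilon}\le12H,$$

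which is (10). ∎

## VI. Thermodynamics of a reactive network

By Theorems 1 and 4, retaining a signal for a long time requires dissipation. By (2), so does a large response. We now show that these two costs add, up to a lower order term.

**Lemma 3.** *Let $a=1$. For all unit vectors $b,c\in\mathbb C^n$,*

$$2\Delta S+2\int_0^\infty|c^\dagger\dot E(t)b|^2dt\le s+4\sqrt s+1. \tag{13}$$

*Proof.* Work in the basis where $J$ is triangular, and put $Q=\operatorname{diag}(a_i/|\lambda_i|^2)\le I$. Define two operators from $L^2(\mathbb R_+;\mathbb C^n)$ to $\mathbb C^n$:

$$\mathcal Hg=\sqrt2\int_0^\infty\operatorname{diag}(\lambda_ie^{\lambda_it})\,g(t)\,dt,\qquad\mathcal Eg=\sqrt2\int_0^\infty\dot E(t)\,g(t)\,dt .$$

We have $\mathcal H\mathcal H^\dagger=Q^{-1}$ and $\|\mathcal E\|_F^2=s$, and $\mathcal E\mathcal H^\dagger$ has zero diagonal. Consider

$$N=Q^{1/2}(\mathcal H+\mathcal E)(\mathcal H+\mathcal E)^\dagger Q^{1/2}=2Q^{1/2}JCJ^\dagger Q^{1/2}.$$

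Its determinant is $e^{2\Delta S}$, and its trace is $n+\|Q^{1/2}\mathcal E\|_F^2$. Therefore

$$2\Delta S=\|Q^{1/2}\mathcal E\|_F^2-\operatorname{Tr}\varphi(N)\le\|Q^{1/2}\mathcal E\|_F^2-\varphi(\|N\|).$$

Let $\gamma=\|Q^{1/2}\mathcal E\|\le\sqrt s$. Since $\|Q^{1/2}\mathcal H\|=1$, we have $\big|\|N\|^{1/2}-\gamma\big|\le1$. Thus $\varphi(\|N\|)\ge\gamma^2-4\gamma-1$.

Each singular value of $Q^{1/2}\mathcal E$ is at most the corresponding singular value of $\mathcal E$. Summing the squares of all but the first gives

$$\|Q^{1/2}\mathcal E\|_F^2-\gamma^2\le s-\|\mathcal E\|^2 .$$

Combining these inequalities, $2\Delta S+\|\mathcal E\|^2\le s+4\sqrt s+1$. Finally, $\|\mathcal E\|^2\ge\|\mathcal E^\dagger c\|^2\ge2\int|c^\dagger\dot Eb|^2dt$. ∎

For a unit input direction $b$ and a unit readout $c$, define the rescaled response

$$F(t)=\frac1s\,c^\dagger e^{Jst/a}\,b,\qquad t\ge0 .$$

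For a function $f$ on $[0,\infty)$, let $T(f)$ be the right endpoint of its support, with $T(0)=0$. Define

$$\mathcal K=\Big\{f\in H^1(0,\infty):\ f(0)=0,\quad 2\int_0^\infty|\dot f|^2dt+\frac{T(f)}2\le1\Big\}.$$

**Theorem 5 (variational principle).**

*(i) Take any sequence of systems (1), of arbitrary dimensions, with $s\to\infty$, and any complex unit vectors $b,c$. Along a subsequence, $F$ converges uniformly and in $L^1(0,\infty)$ to an element of $\mathcal K$.*

*(ii) Every real $f\in\mathcal K$ is such a limit, for acyclic networks with $\sigma=\sigma_{\rm nn}$ and real $b,c$.*

In the original units, and in this scaling limit, the least entropy production rate that realizes a response $f$ of duration $T$ is therefore

$$\sigma_{\min}\simeq2\int_0^T\dot f^2\,dt+\frac{a^2T}2. \tag{14}$$

*Proof of (i).* Set $a=1$ and $f_s(t)=s^{-1}c^\dagger E(st)b$. Then $|F-f_s|\le e^{-st}/s$ and $f_s(0)=0$. By (13),

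$$\frac{2\Delta S}s+2\int_0^\infty|\dot f_s|^2dt\le1+o(1).$$

In particular, the functions $f_s$ are equicontinuous on the half-line. Pass to a subsequence along which $2\Delta S/s\to\mu$, $f_s\to f$ locally uniformly, and $\dot f_s\to\dot f$ weakly in $L^2$. Then $2\int|\dot f|^2\le1-\mu$.

Fix $t_0>2\mu$, and choose $\varepsilon$ with $2\mu/(1-\varepsilon)^2<t_0$. By Theorem 4 there is $\delta>0$ such that $M(st)\le12e^{-\delta st}$ for all $t\ge t_0$ and all large $s$. Hence, for $t\ge t_0$,

$$\int_t^\infty|F|^2\le s^{-3}c^\dagger e^{Jst}Ce^{J^\dagger st}c\le s^{-3}\|C\|\,M(st)^2=O(e^{-2\delta st}).$$

The last step uses $\|C\|=O(s^3)$, which follows from (3) and (6).

So $F\to0$ in $L^1(t_0,\infty)$ and in $L^2(t_0,\infty)$. By equicontinuity of $f_s$, the convergence is also uniform there. This proves the asserted convergence and shows that $T(f)\le2\mu$. Thus $f\in\mathcal K$.

*Proof of (ii).* It suffices to treat $f\ne0$, since the set of limits is closed. Put

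$$\mu=1-2\int\dot f^2\in(0,1),\qquad T=2\mu\ge T(f).$$

In $L^2(0,1)$ consider

$$u(x)=1,\qquad v(x)=-\frac{T\,\dot f(Tx)}{\sqrt{\mu(1-\mu)}} .$$

Both have unit norm. They are orthogonal because $f(0)=f(T)=0$.

Identify $\mathbb R^n$ isometrically with the step functions on $n$ equal cells, and let $v_n$ be the normalized projection of $v$. Then $v_n\perp u$ and $v_n\to v$. The largest coordinate of $v_n$ in absolute value tends to zero, since the integrals of $v^2$ over the cells do so uniformly.

Let $\ell\to\infty$ with $n/\ell\to\infty$. Apply Lemma 2 to

$$P=I+(\mu\ell-1)\,uu^\dagger+\Big(\frac1{(1-\mu)\ell}-1\Big)v_nv_n^\dagger .$$

This matrix has one large eigenvalue $\mu\ell$, one small eigenvalue $1/((1-\mu)\ell)$, and all others equal to one. Its diagonal satisfies $\max_i|p_i-1|\to0$ and $\sum_i(p_i-1)^2=o(\ell)$. Consequently

$$a\to1,\qquad s/\ell\to1,\qquad2\Delta S/\ell\to\mu. \tag{15}$$

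Take $b=u$ and $c=v_n$. As these are eigenvectors of $P$,

$$\ell^{-1}c^\dagger e^{J\ell t}b=\sqrt{\mu(1-\mu)}\;v_n^\dagger e^{-\ell tY^{-1}}u. \tag{16}$$

Let $(\mathcal Ig)(x)=\int_0^xg$, and let $\mathcal I_n$ be its compression to step functions. The real lower triangular matrix with Hermitian part $uu^\dagger$ is exactly $2\mathcal I_n$. The remaining terms of $P$ contribute $O(1)$ to $Y$ in operator norm. Since $\mathcal I$ is compact, $Y/\ell\to T\mathcal I$ in norm, where $Y$ is extended by zero off the step functions.

For $\xi>0$, the Laplace transform of $v_n^\dagger e^{-\ell tY^{-1}}u$ is therefore

$$v_n^\dagger\,\frac Y\ell\Big(I+\xi\frac Y\ell\Big)^{-1}u\ \longrightarrow\ \big\langle v,\,T\mathcal I(I+\xi T\mathcal I)^{-1}u\big\rangle ,$$

locally uniformly in $\xi$. Solving the Volterra equation and integrating by parts, the limit equals

$$\int_0^1v(x)\,\frac{1-e^{-\xi Tx}}\xi\,dx=\frac1{\sqrt{\mu(1-\mu)}}\int_0^Tf(t)e^{-\xi t}dt .$$

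By (15) and (16), the Laplace transform of $F$ converges to that of $f$. By part (i), every subsequence has a further subsequence that converges uniformly and in $L^1$. Its limit must be $f$. ∎

The remaining extremal problems now reduce to one dimension.

**Corollary 1.** *Uniformly over all systems (1), as $s\to\infty$,*

$$\sup_t\|e^{Jt}\|\le\Big(\frac14+o(1)\Big)s,\qquad a\|C\|\le\Big(\frac8{27\pi^2}+o(1)\Big)s^3,$$

$$a^2\sup_\omega\|\mathcal P(\omega)\|\le\Big(\frac9{256}+o(1)\Big)s^4 .$$

*These constants, and the constant in (7), are optimal. Neither of the memory times $4\Delta S/a$ and $2s/a$ can be reduced by a constant factor.*

*Proof.* Let $f\in\mathcal K$ and $T=T(f)=2\mu$, so that $\int|\dot f|^2\le(1-\mu)/2$. The standard sharp inequalities for functions vanishing at $0$ and $T$ give

$$\sup|f|^2\le\frac T4\int|\dot f|^2\le\frac{\mu(1-\mu)}4\le\frac1{16},$$

$$\int|f|^2\le\frac{T^2}{\pi^2}\int|\dot f|^2\le\frac{2\mu^2(1-\mu)}{\pi^2}\le\frac8{27\pi^2},$$

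$$\Big(\int|f|\Big)^2\le\frac{T^3}{12}\int|\dot f|^2\le\frac{\mu^3(1-\mu)}3\le\frac9{256}.$$

Equality holds, respectively, for a symmetric tent with $T=1$, a half sine wave with $T=4/3$, and a parabola with $T=3/2$.

Choose $b,c$ to realize the relevant operator norm, and note that $|c^\dagger(i\omega-J)^{-1}b|\le(s^2/a)\int|F|$. Theorem 5(i) then gives the first and third bounds. The second follows from (3) and (7).

For optimality, apply Theorem 5(ii) to the three extremal shapes. The tent gives the first constant. The parabola gives the third, at $\omega=0$. The half sine wave gives the second, because $a\|C\|\ge s^3\int|F|^2$. By (3), it also attains (7).

Finally, use the construction with a function $f$ that is positive on $(0,T)$ and has $2\int\dot f^2+T/2=1$. By (16) and Lemma 2, $M(\ell t)$ stays bounded away from zero for each $t\in(0,T)$. By (15), $4\Delta S/\ell\to T$ and $s/\ell\to1$, and $T$ can be arbitrarily close to $2$. ∎

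The cube law also fixes the price of accelerated relaxation. The equilibrium system with the same noise and the same stationary law has drift $-(2C)^{-1}$, and hence relaxation time $2\|C\|$. The system (1) improves the asymptotic rate by the factor $\mathcal A=2a\|C\|$. By (3), (6) and Corollary 1,

$$\sigma_{\rm nn}\ge(1-o(1))\,a\Big(\frac{27\pi^2}{16}\,\mathcal A\Big)^{1/3},\qquad\mathcal A\to\infty,$$

and the constant is optimal. For comparison, the lower bound in Eq. (15) of [10] never exceeds $2a$.

## VII. Conclusions

At a fixed damping rate, the entropy production of a linear Langevin network limits its excess entropy, its excess variance, its spectral peak, its transient growth and its memory. None of these limits depends on the number of species. For large dissipation they are governed by the cost (14). The best amplifier of variance spends two thirds of its budget on retaining the signal and one third on the response itself. The optimal laws are attained asymptotically by acyclic networks, whereas a module of fixed size, such as a triangular loop, is confined to a linear law.

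The results concern the linear Langevin equation and its entropy production, as defined in [7]. They do not address the nonlinear regime of the underlying birth and death process. The coherence bound (5) holds at every frequency, but we have shown it to be optimal only at zero frequency. The exact largest variance at intermediate $s$ remains open, as do the optimal laws for sparse or sign-constrained networks.
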